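# The two-sample problem for Poisson processes: one test for all dyadically symmetric classes, and the price of this adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether two independent Poisson processes on $[0,1)$ have the same intensity. The usual Haar-based classes of alternatives, and the usual distances, are unchanged when the two halves of a dyadic interval are exchanged. We construct one test that adapts to every class and every distance with this symmetry. It is calibrated by the wild bootstrap and has non-asymptotic level $\alpha$. For each bounded alternative, we compare it with the best test that knows the difference of the intensities up to such exchanges. With no regularity assumption, it needs at most $C(\ln n)^{1/4}(\ln\ln n)^2$ times as many observations. We prove that no test can replace this factor by $o((\ln n)^{1/4})$. More precisely, when the difference lives on $s$ resolution levels, the price of adaptation is $\min(s,\sqrt{\ln n})^{1/2}$ up to iterated logarithms, whatever the spatial structure of the difference.

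## 1. Introduction

We observe two independent Poisson processes $N^1$ and $N^{-1}$ on $[0,1)$, with intensities $f$ and $g$ with respect to $n\,dx$. We wish to test $(H_0)$ "$f=g$" against $(H_1)$ "$f\ne g$". We call $n$ the sample size and write $h=f-g$.

Fromont, Laurent and Reynaud-Bouret [7] showed that the Rademacher wild bootstrap is exact for this problem. They aggregated tests inspired by model selection and by thresholding, as in [6], and obtained adaptivity when $h$ lies in an intersection of a Besov body and a weak Besov body. Related methods now give adaptive two-sample tests over Sobolev balls and over classes defined by a kernel [8, 9, 14]; see also [12] for permutation calibration. In Gaussian models, there are specific procedures for spatially inhomogeneous signals [13, 10], for localized features [4] and for paths in a tree [2]. Multiresolution two-sample procedures have also been built from tree-structured priors [15]. In these works, optimality is studied over a family of classes that is chosen first and described by a few parameters. The cost of not knowing a smoothness parameter is typically Spokoiny's factor $\sqrt{\ln\ln n}$ [16].

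We ask here whether the choice of the family can be avoided, and at what cost.

A *swap* exchanges, by translation, the two halves of a dyadic interval. Let $G$ be the group generated by the swaps, and call $\mathcal O(h)=\{h\circ\gamma:\gamma\in G\}$ the *shape* of $h$. A class of functions or a functional is *symmetric* if it is invariant under $G$. All Besov, weak Besov and Triebel–Lizorkin bodies built on the Haar basis are symmetric. So are the classes defined by approximation on adaptive dyadic partitions, and all $\mathbb L_r$ norms.

Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. For a set $\mathcal H$ of functions bounded by $1$, put
$$\mathcal S(\mathcal H)=\{(f,g):\ 0\le f,g\le 1,\ f-g\in\mathcal H\}.$$
Let $n^*(h)$ be the infimum of the sample sizes at which some level $\alpha$ test has a probability of second kind error at most $\beta$ on $\mathcal S(\mathcal O(h))$. Any symmetric class containing $h$ requires at least this sample size. A test that competes with $n^*(h)$ for every $h$ is therefore adaptive over all symmetric classes. Benchmarks that know the truth up to a relabelling are familiar for discrete distributions [1, 17].

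Our main result is a test whose probability of second kind error is at most $\beta$ as soon as
$$n\ \ge\ C(\alpha,\beta)\,(\ln n)^{1/4}(\ln\ln n)^2\,n^*(f-g),\tag{1.1}$$
together with a proof that the exponent $1/4$ is optimal. We also locate the source of this cost. Not knowing the positions, the sparsity or the clustering of the Haar coefficients costs only iterated logarithms. The factor $(\ln n)^{1/4}$ is forced by differences that are spread over about $\sqrt{\ln n}$ unknown levels.

The closest work is that of Zheng and Wang [18]. In the Gaussian shift model, they show that a set is testable when one linear functional of the moment tensors is large on the whole set. They obtain such a functional for unions of blocks by counting types of monomials, and deduce that adaptation to the blocks costs a constant. We follow this strategy of a common functional. On a tree of depth $J\asymp\ln n$ there are up to $J^{2q}$ types in degree $2q$, and counting them only gives the factor $\ln n$. Our main contribution is the combinatorial argument that reaches the optimal exponent.

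Two questions remain open. Our upper and lower bounds differ by at most $(\ln\ln n)^2$. Our test is given by explicit formulas, but we do not know how to compute it in polynomial time.

Section 2 associates a wild bootstrap test with a power series and computes $n^*(h)$ up to constants. Section 3 describes the adaptive test and states its oracle type condition, the lower bound and the consequences for separation rates. All proofs are in Section 4.

We identify the dyadic intervals with the nodes of a binary tree. The level of a node $v$ is $|v|$, and the root has level $0$. Let $\varphi_*=1$ and let $\varphi_v$ be the normalized Haar function supported by $v$. The corresponding coefficients of $h$ are $\theta_*$ and $\theta_v$.

An automorphism $\gamma$ of the tree is encoded by signs $(\sigma_v)$: it sends the left child of $v$ to the left child of $\gamma v$ if and only if $\sigma_v=1$. Thus $\gamma v$ depends only on the signs at the strict ancestors of $v$. We call $\gamma$ *uniform* when its signs are i.i.d. Rademacher variables.

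The Euclidean norm of a vector $x$ is $|x|$. The letter $C$ denotes absolute constants, while $C(\alpha,\beta)$ and $c(\alpha,\beta)$ denote positive constants depending only on $\alpha$ and $\beta$. All may change between occurrences. The following assumption is in force in every statement about the second kind error.

**Assumption 1.** $0\le f\le1$ and $0\le g\le1$.

A bound $R$ instead of $1$ amounts to replacing $(n,f,g)$ by $(nR,f/R,g/R)$.

## 2. Single tests with wild bootstrapped critical values

### 2.1. Test statistics based on a power series

Let $N$ be the pooled process. For $x\in N$, let $\varepsilon^0_x=1$ if $x\in N^1$ and $\varepsilon^0_x=-1$ otherwise. Fix a depth $J$. Let $\varphi(x)$ be the vector with coordinates $\varphi_*(x)$ and $\varphi_v(x)$ for $|v|<J$, and let $\theta$ be the corresponding vector of coefficients of $h$.

Consider a real power series $U(z)=\sum_{\mathbf k}u_{\mathbf k}z^{\mathbf k}$ in these coordinates, such that
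$$U(0)=0,\qquad \|U\|^2:=\sum_{\mathbf k}u_{\mathbf k}^2\,\mathbf k!\le1.\tag{2.1}$$
Such a series converges everywhere. Write its homogeneous part of degree $d$ as $A_d(z,\dots,z)$, where $A_d$ is a symmetric $d$-linear form. Then $\|U\|^2=\sum_d d!\,\|A_d\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

For each $d\ge1$, give the points of $N$ independent uniform colours in $\{1,\dots,d\}$. With independent standard Gaussian vectors $W_{d,i}$, set
$$Y_{d,i}=\sqrt{\frac dn}\sum_{x\in N\text{ of colour }i}\varepsilon_x^0\,\varphi(x)+W_{d,i},\qquad 1\le i\le d .$$
Our statistic is
$$\hat T_U=\sup_{d\ge1}\Big(\sqrt{d!}\,\big|A_d(Y_{d,1},\dots,Y_{d,d})\big|\Big)^{1/d}.$$
The colouring removes the bias due to the unknown $f+g$. The Gaussian vectors prevent the multilinear forms from being too often close to zero.

### 2.2. Critical values and probabilities of first and second kind errors

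Let $\hat T_U^\varepsilon$ be the same statistic with the marks replaced by i.i.d. Rademacher variables. Let $q^{(N)}_{1-\alpha}$ be its $(1-\alpha)$ quantile given $N$. As in [7], we define
$$\Phi_{U,\alpha}=\mathbf 1\{\hat T_U>q^{(N)}_{1-\alpha}\}.$$

**Proposition 1.** *Under (2.1), the test $\Phi_{U,\alpha}$ has level $\alpha$. Moreover, $\mathbb P_{f,g}(\Phi_{U,\alpha}=0)\le\beta$ whenever some $t>0$ satisfies*
$$|U(\sqrt t\,\theta)|\ge1\qquad\text{and}\qquad n\ge C(\alpha,\beta)\,t .$$

*Comment.* This is a two-sample counterpart of Lemma 1 of [18], which is proved there by a Gaussian reverse Hölder inequality. The authors of [18] also report a test based on complex polynomials. Here the noise is not Gaussian and its covariance is unknown. Our proof only uses an upper bound on this covariance.

### 2.3. The sample size for a known shape

For a set of levels $\Lambda\subset\mathbb N$ and a uniform $\gamma$, define
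$$Z_\Lambda(h,t)=\mathbb E\prod_{v:\,|v|\in\Lambda}\cosh(t\,\theta_v\theta_{\gamma v}),\qquad \tau_\Lambda(h)=\inf\{t>0:Z_\Lambda(h,t)\ge2\}.$$
Set $\tau(h)=\min\{\theta_*^{-2},\tau_{\mathbb N}(h)\}$.

**Proposition 2.** *For every nonzero $h$ with $|h|\le1$,*
$$c(\alpha,\beta)\,\tau(h)\le n^*(h)\le C(\alpha,\beta)\,\tau(h).$$

*Comment.* The lower bound holds even for a statistician who knows that $f+g=1$. So the unknown pooled intensity costs only a constant.

## 3. A test adaptive over all symmetric classes

### 3.1. Description of the testing procedure

Let $J=\max\{200,\lceil\log_2(2n^2)\rceil\}$. Let $\mathbb T$ be the set of nodes of level less than $J$, and let $\mathbb T_v\subset\mathbb T$ consist of $v$ and its descendants. For $B\subset\mathbb T$, let $I(B)$ be the set of strict ancestors of the nodes of $B$. We define two power series in variables $a=(a_v)_{v\in\mathbb T}$, which stand for squared Haar coefficients.

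A *cell* with root $v$ is the union of $\{v\}$ and the subtrees of none, one or both of the children of $v$. For a cell $D$, let $D^j$ be its part at level $j$. Put
$$x_j(D)=(\#D^j)^{-1/2}\sum_{w\in D^j}a_w\quad(0\le j<J),\qquad x_J(D)=J^{-1/2}\sum_{j<J}x_j(D),$$
with $x_j(D)=0$ if $D^j$ is empty. Each of these is a linear form in $a$ whose coefficient vector has norm at most $1$. We write $x(D)=(x_j(D))_{0\le j<J}$.

*[First series]* Let
$$F_D=J^{-3}\sum_{j=0}^J\big(e^{x_j(D)/8}-1\big),\qquad Q_1=\sum_{\mathcal D}2^{-\#I(\mathcal D)/2}\prod_{D\in\mathcal D}F_D .$$
The sum runs over the nonempty families $\mathcal D$ of pairwise disjoint cells, and $I(\mathcal D)$ is the set of strict ancestors of their roots.

*[Second series]* A *template* consists of

- a node $u$;
- integers $1\le\ell<K$ with $|u|+K<J$;
- vectors $\omega_\ell,\dots,\omega_{K-1}$ in $\{1/J,2/J,\dots,2\}^J$.

For a descendant $v$ of $u$ at distance $\ell$, put
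$$H_v=2^{-(K-\ell)/2}\sum_{v=v_\ell,v_{\ell+1},\dots,v_K}y_{K-1}\prod_{i=\ell}^{K-2}(1+y_i),\qquad y_i=\big\langle\omega_i,\,x(\mathbb T_{v_i}\setminus\mathbb T_{v_{i+1}})\big\rangle,\tag{3.1}$$
where the sum runs over the descending paths from $v$. For a series $Q=\sum_{\mathbf k}q_{\mathbf k}a^{\mathbf k}$, we write $\|Q\|^2=\sum_{\mathbf k}q_{\mathbf k}^2(2\mathbf k)!$. This is the norm in (2.1) after the substitution $a_v=z_v^2$. Let $Q_2$ be the average, over all templates, of
$$\prod_v\Big(1+2^{-\ell}\frac{H_v}{\|H_v\|}\Big)-1,\tag{3.2}$$
where $v$ ranges over the $2^\ell$ descendants of $u$ at distance $\ell$.

The first series collects cells that carry a noticeable signal. The second collects very weak signals that repeat along many paths.

Finally, let $\Phi_\alpha=\Phi_{U,\alpha}$, where
$$U(z)=\tfrac14\Big(z_*^2+Q_1\big((z_v^2)_v\big)+Q_2\big((z_v^2)_v\big)\Big).\tag{3.3}$$
This test depends only on $n$ and $\alpha$.

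### 3.2. Oracle type condition for the probability of second kind error

For $a\ge0$ and a uniform $\gamma$, let
$$\mathcal Z(a)=\mathbb E\prod_{v\in\mathbb T}\cosh\sqrt{a_va_{\gamma v}} .$$
The following deterministic statement is the core of the paper.

**Proposition 3.** *We have $\|Q_1\|\le1$ and $\|Q_2\|\le1$. Suppose that $a\ge0$ is supported on at most $s$ levels and that $\mathcal Z(a)\ge2$. Then*
$$Q_1(La)+Q_2(La)\ge1\qquad\text{for}\qquad L=C\min(s,\sqrt J)^{1/2}(\ln J)^2 .$$

**Theorem 1.** *Let $n\ge16$. The test $\Phi_\alpha$ has level $\alpha$, and $\mathbb P_{f,g}(\Phi_\alpha=0)\le\beta$ whenever*
$$n\ge C(\alpha,\beta)\min\Big\{\theta_*^{-2},\ (\ln\ln n)^2\inf_{\emptyset\ne\Lambda\subset\mathbb N}\min\big(\#\Lambda,\sqrt{\ln n}\big)^{1/2}\,\tau_\Lambda(f-g)\Big\}.\tag{3.4}$$
*In particular, this holds under (1.1).*

*Comments.*

1. Taking $\Lambda=\{j\}$ shows that each of the conditions
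$$\sum_{|v|=j}\theta_v^2\ge C(\alpha,\beta)\frac{(\ln\ln n)^2\,2^{j/2}}n,\qquad \max_{|v|=j}\theta_v^2\ge C(\alpha,\beta)\frac{(\ln\ln n)^2(j+1)}n$$
is sufficient. Up to iterated logarithms, these are the model selection and thresholding conditions of [7].

2. Condition (3.4) can be weaker than these by a power of $n$. Let $j$ be even, and let $|\theta_v|=b$ on the level $j$ descendants of one node of level $j/2$, the other coefficients being zero. Then $Z_{\{j\}}(h,t)\ge2^{-j/2}\cosh(tb^2)^{2^{j/2}}$. So it suffices that $nb^2$ be of order $(\ln\ln n)^2\sqrt j\,2^{-j/4}$. Both Haar conditions of [7] need $nb^2$ to be bounded away from zero.

### 3.3. Lower bound for the price of adaptation

**Theorem 2.** *Let $n\ge C(\alpha,\beta)$ and let $s$ be an integer with $1\le s\le\sqrt{\ln n}$. For every level $\alpha$ test $\Phi$, there is a pair $(f,g)$ satisfying Assumption 1 such that $f-g$ lives on $s$ levels,*
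$$n\ge c(\alpha,\beta)\sqrt{s\ln\Big(1+\frac{\ln n}{s^2}\Big)}\;n^*(f-g),\qquad\text{and}\qquad\mathbb P_{f,g}(\Phi=0)>\beta .$$

*Comment.* For $s=1$ this is the factor found in [16]. For $s=\lfloor\sqrt{\ln n}\rfloor$ it is of order $(\ln n)^{1/4}$. Theorems 1 and 2 thus agree, for every $s$, up to a factor of order at most $(\ln\ln n)^2$. The proof applies the classical lower bound for sparse vectors [3] to the vector of the energies of the levels.

### 3.4. Uniform separation rates over symmetric classes

Let $\mathcal F$ be a class of functions bounded by $1$, and let $\mathsf d$ be a nonnegative functional. The uniform separation rate of a test $\Phi$ is
$$\rho_n(\Phi,\mathcal F,\mathsf d)=\inf\Big\{\rho>0:\ \sup_{(f,g)\in\mathcal S(\mathcal F),\ \mathsf d(f-g)>\rho}\mathbb P_{f,g}(\Phi=0)\le\beta\Big\}.$$
Its infimum over the level $\alpha$ tests is the minimax rate $\rho_n^*(\mathcal F,\mathsf d)$.

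**Corollary 1.** *Let $n\ge16$ and $L_n=C(\alpha,\beta)(\ln n)^{1/4}(\ln\ln n)^2$. For every symmetric $\mathcal F$ and every symmetric $\mathsf d$,*
$$\rho_n(\Phi_\alpha,\mathcal F,\mathsf d)\le\rho^*_{n/L_n}(\mathcal F,\mathsf d).$$
*If in addition $\mathcal F$ is star-shaped about $0$ and $\mathsf d$ is positively homogeneous, then*
$$\rho_n(\Phi_\alpha,\mathcal F,\mathsf d)\le C(\alpha,\beta)\,(\ln n)^{1/8}(\ln\ln n)\,\rho_n^*(\mathcal F,\mathsf d).$$

*Comment.* The class may depend on $n$, and need not be convex or compact. The minimax rate need not be known. For instance, the corollary covers all the intersections of Besov and weak Besov bodies in [7], including the ranges of parameters left open there, and it does so for every $\mathbb L_r$ distance.

## 4. Proofs

### 4.1. Proof of Proposition 1

Under $(H_0)$, the marks are i.i.d. Rademacher variables given $N$ [7, Proposition 1]. So $\hat T_U$ and $\hat T_U^\varepsilon$ have the same conditional distribution, and the test has level $\alpha$.

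For fixed $d$, the colouring theorem for Poisson processes shows that $Y_{d,1},\dots,Y_{d,d}$ are independent, with mean $\sqrt{n/d}\,\theta$. The Poisson part of $\langle u,Y_{d,i}\rangle$ has variance
$$\int\langle u,\varphi\rangle^2(f+g)\le2|u|^2.$$

*The critical value.* If $f=g$, the vectors are centered with covariance at most $3\,\mathrm{Id}$. Hence
$$d!\,\mathbb E A_d(Y_{d,1},\dots,Y_{d,d})^2\le3^dd!\,\|A_d\|_{HS}^2\le3^d.$$
For $y^2\ge6$, this gives $\mathbb P(\hat T_U>y)\le\sum_{d\ge1}(3/y^2)^d\le6/y^2$.

Under a general $(f,g)$, the unconditional distribution of $\hat T^\varepsilon_U$ is that of $\hat T_U$ when both intensities equal $(f+g)/2$. With $y^2=12/(\alpha\beta)$, Markov's inequality gives
$$\mathbb P_{f,g}\big(q^{(N)}_{1-\alpha}>y\big)\le\alpha^{-1}\,\mathbb P_{f,g}(\hat T^\varepsilon_U>y)\le\beta/2 .$$

*The statistic.* Let $\xi=b+\zeta+\varsigma W$, where $b\ne0$, $\varsigma>0$, $W$ is standard Gaussian, and $\zeta$ is centered, independent of $W$, with variance at most $2\varsigma^2$. Integrating over $W$ gives
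$$\mathbb E\big[|\xi|^{-1/2}\mid\zeta\big]\le C\max(|b+\zeta|,\varsigma)^{-1/2}.$$
Also $\mathbb P(|\zeta|>|b|/2)\le\min(1,8\varsigma^2/b^2)\le(8\varsigma^2/b^2)^{1/4}$. Therefore
$$\mathbb E|\xi|^{-1/2}\le C|b|^{-1/2}.\tag{4.1}$$

Since $|U(\sqrt t\theta)|\ge1$, some $d\ge1$ satisfies $t^{d/2}|A_d(\theta,\dots,\theta)|\ge2^{-d}$. Let $\xi_i$ be the conditional expectation of $\sqrt{d!}\,A_d(Y_{d,1},\dots,Y_{d,d})$ given its first $i$ arguments. As $d!\ge(d/e)^d$,
$$|\xi_0|\ge\big(n/(4et)\big)^{d/2}.$$
Given the first $i-1$ arguments, $\xi_i$ is a linear form in $Y_{d,i}$ with mean $\xi_{i-1}$. Applying (4.1) $d$ times yields $\mathbb E|\xi_d|^{-1/2}\le C^d|\xi_0|^{-1/2}$. Hence
$$\mathbb P_{f,g}(\hat T_U\le y)\le\mathbb P_{f,g}(|\xi_d|\le y^d)\le(Cy^2t/n)^{d/4}.$$
This is at most $\beta/2$ when $n\ge C(\alpha,\beta)t$. ∎

### 4.2. Proof of Proposition 2

We first record four facts that are also used later.

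*Expansion.* For a multi-index $\mathbf k=(k_v)$, put $|\mathbf k|=\sum_vk_v$ and $m(\mathbf k)=\mathbb E\prod_va_{\gamma v}^{k_v}$. With two independent uniform automorphisms $\gamma,\gamma'$,
$$\mathcal Z(a)=\mathbb E\prod_v\cosh\sqrt{a_{\gamma v}a_{\gamma'v}}=\sum_{\mathbf k}\frac{m(\mathbf k)^2}{(2\mathbf k)!}.\tag{4.2}$$

*Dilation.* The function $Z_\Lambda(h,\cdot)$ is an everywhere convergent even power series with nonnegative coefficients. So for $\kappa\ge1$,
$$Z_\Lambda(h,\kappa t)-1\ge\kappa^2\big(Z_\Lambda(h,t)-1\big).\tag{4.3}$$

*Truncation.* Since $\theta_v^2\le2^{-|v|}$ and $\sum_v\theta_v^2\le1$, the factors of level at least $J$ in $Z_\Lambda(h,t)$ have a product at most $\exp(t^22^{-J}/2)$. As $2e^{-1/4}>3/2$, (4.3) gives
$$2^J\ge2\tau_\Lambda(h)^2\quad\Longrightarrow\quad Z_{\Lambda\cap[0,J)}\big(h,2\tau_\Lambda(h)\big)\ge2.\tag{4.4}$$

*Second moment bound.* The likelihood ratio of $(f,g)=((1+h)/2,(1-h)/2)$ with respect to $(1/2,1/2)$ is $\prod_{x\in N}(1+\varepsilon_x^0h(x))$. Under this null, the product of the ratios for $h$ and $h'$ has mean $e^{n\langle h,h'\rangle}$. Suppose that a level $\alpha$ test has second kind error at most $\beta$ on the support of a finitely supported prior. The usual chi-square bound on total variation [10] then gives, for independent draws $h,h'$ from the prior,
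$$\mathbb E\,e^{n\langle h,h'\rangle}\ge z_0:=1+4(1-\alpha-\beta)^2.\tag{4.5}$$

We now prove the lower bound. Let $\gamma$ be uniform on the finite group generated by the swaps at levels less than $j$. Then
$$\langle h,h\circ\gamma\rangle=\theta_*^2+\sum_{|v|<j}\sigma_v\theta_v\theta_{\gamma v}+r_j,\qquad|r_j|\le\sum_{|v|\ge j}\theta_v^2 .$$
Revealing the signs level by level shows that
$$\mathbb E\prod_{|v|<j}\frac{e^{2n\sigma_v\theta_v\theta_{\gamma v}}}{\cosh(2n\theta_v\theta_{\gamma v})}=1 .$$
Suppose that $\mathcal S(\mathcal O(h))$ can be tested at sample size $n$. By (4.5) and the Cauchy–Schwarz inequality, letting $j\to\infty$,
$$z_0\le e^{n\theta_*^2}\,Z_{\mathbb N}(h,2n)^{1/2}.$$
So either $n\theta_*^2\ge\frac12\ln z_0$ or $Z_{\mathbb N}(h,2n)\ge z_0$. By (4.3), $\tau(h)\le C(\alpha,\beta)n$.

For the upper bound we use Proposition 1. If $\tau(h)=\theta_*^{-2}$, take $U(z)=z_*$. Otherwise (4.4) provides a depth $J$ and a $t\le2\tau(h)$ such that $a=(t\theta_v^2)_{|v|<J}$ satisfies $\mathcal Z(a)=2$. Take
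$$U(z)=\sum_{\mathbf k\ne0}\frac{m(\mathbf k)}{(2\mathbf k)!}\,z^{2\mathbf k}.$$
By (4.2), $\|U\|=1$. The series is invariant under automorphisms and sign changes, so it takes the same value at $\sqrt t$ times the coefficient vector of every element of $\mathcal O(h)$. By averaging, this value is $\mathcal Z(a)-1=1$. ∎

### 4.3. Proof of Proposition 3

We use two counting facts.

**(F1)** The orbit of a set or multiset $B$ of nodes has at most $2^{\#I(B)}$ elements. Indeed, its image depends only on the signs on $I(B)$.

**(F2)** The multisets of $q$ nodes of $\mathbb T$ form at most $J^{2q}$ orbits. To see this, list the nodes in depth-first order. Record their levels, and the level of the deepest common ancestor of each consecutive pair. These data give the level of the deepest common ancestor of every pair, and hence determine the orbit.

#### 4.3.1. The norms

Put $\|Q\|_{[\kappa]}^2=\sum_{\mathbf k}q_{\mathbf k}^2(2\mathbf k)!\,\kappa^{|\mathbf k|}$. These norms are multiplicative on products of series in disjoint sets of variables.

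If $x=\sum_wt_wa_w$ with $\sum_wt_w^2\le1$, then
$$\|e^{x/8}\|_{[e]}^2=\prod_w\sum_{k\ge0}\binom{2k}k\Big(\frac{e\,t_w^2}{64}\Big)^k=\prod_w\Big(1-\frac{e\,t_w^2}{16}\Big)^{-1/2}\le2 .$$
Thus $\|e^{x/8}-1\|_{[e]}\le1$, and $\|F_D\|_{[e]}\le2J^{-2}$.

A family $\mathcal D$ contributes to the coefficient of $a^{\mathbf k}$ in $Q_1$ only if each of its cells meets the support of $\mathbf k$. There are at most $4J|\mathbf k|$ such cells. The sum of $(4J)^{-\#\mathcal D}$ over the contributing families is therefore at most $e^{|\mathbf k|}$. We apply the Cauchy–Schwarz inequality to each coefficient. We then use (F1), (F2) and the fact that a node is the root of at most four cells. This gives
$$\|Q_1\|^2\le\sum_{\mathcal D}2^{-\#I(\mathcal D)}\,(4J\cdot4J^{-4})^{\#\mathcal D}\le\sum_{q\ge1}(64/J)^q\le1 .$$

The polynomials $H_v$ of a template have no constant term and involve disjoint sets of variables. So (3.2) has squared norm $(1+4^{-\ell})^{2^\ell}-1\le1$. Hence $\|Q_2\|\le1$.

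We also need a bound on $\|H_v\|$. Every monomial in the term of a path in (3.1) contains a variable from $\mathbb T_{v_{K-1}}$. A monomial of degree $d$ thus comes from at most $2d\le2^d$ paths. The cells along a path are disjoint, and $\|y_i\|_{[2]}^2\le4|\omega_i|^2$. By the Cauchy–Schwarz inequality,
$$\|H_v\|^2\le\exp\Big(4\sum_i|\omega_i|^2\Big).\tag{4.6}$$

Finally, there are at most $2^JJ^2(2J)^{J^2}\le2^{J^3}$ templates.

#### 4.3.2. A tilted distribution on automorphisms

The series $Q_1$ and $Q_2$ have nonnegative coefficients. After multiplying $a$ by a number in $(0,1]$, we may therefore assume that $\mathcal Z(a)=2$.

**Lemma 1.** *For every node $u$, $|x(\mathbb T_u)|\le2J$. For every cell $D$, $|x(D)|\le3J$.*

*Proof.* The event $\{\gamma u=u\}$ has probability $2^{-|u|}$. Given this event, the product defining $\mathcal Z(a)$ has mean at most $2^J$. In particular $\cosh a_u\le2^J$, so $a_u\le J$ for all $u$.

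For $0\le y\le J$ we have $\ln\cosh y\ge y^2/(4J)$. Jensen's inequality then gives
$$\frac{|x(\mathbb T_u)|^2}{4J}=\frac1{4J}\,\mathbb E\Big[\sum_{w\in\mathbb T_u}a_wa_{\gamma w}\ \Big|\ \gamma u=u\Big]\le J\ln2 .$$
For the second claim, a cell $D$ with root $u$ satisfies $x_j(D)\le\sqrt2\,x_j(\mathbb T_u)$. ∎

For a multi-index $\mathbf k$ with $m(\mathbf k)>0$, let $\mu_{\mathbf k}$ be the distribution with density $\prod_va_{\gamma v}^{k_v}/m(\mathbf k)$ with respect to the uniform distribution. Define
$$\bar a_v=\mathbb E_{\mu_{\mathbf k}}[a_{\gamma v}],\qquad\mathcal E=\mathcal E(\mathbf k)=\sum_v\min(\bar a_v,\bar a_v^2).$$
Tilting by a few coordinates is in the spirit of the sifting argument of Kelley and Meka [11]. Property (ii) below is a form of the spread condition of [5].

**Lemma 2.** *There is a $\mathbf k$ with $m(\mathbf k)>0$ for which $\mu=\mu_{\mathbf k}$ and $\mathcal E=\mathcal E(\mathbf k)$ satisfy the following.*

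*(i) $1+|\mathbf k|\le4\mathcal E$.*

*(ii) Let $I\subset\mathbb T$ be closed under taking ancestors, and let $\mathcal A$ be an event. The automorphisms in $\mathcal A$ induce at least $\mu(\mathcal A)\,J^{-10\mathcal E}\,2^{\#I/2}$ distinct sign vectors on $I$.*

*Proof.* Let $\mathbf P$ be the distribution of a triple $(\gamma,\gamma',\mathbf k)$ with weights proportional to
$$\prod_v\frac{(a_{\gamma v}a_{\gamma'v})^{k_v}}{(2k_v)!}.$$
By (4.2), $\mathbf P(\mathbf k)=m(\mathbf k)^2/(2\,(2\mathbf k)!)$. In particular $\mathbf P(\mathbf k=0)=1/2$, so $\mathbf E|\mathbf k|\ge1/2$.

Given $(\gamma,\gamma')$, the mean of $2k_v$ is $y\tanh y\le\min(y,y^2)$, where $y=\sqrt{a_{\gamma v}a_{\gamma'v}}$. Given $\mathbf k$, the automorphisms are independent with distribution $\mu_{\mathbf k}$. So $y^2$ has conditional mean $\bar a_v^2$, and $y$ has conditional mean at most $\bar a_v$. Summing over $v$,
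$$2\,\mathbf E|\mathbf k|\le\mathbf E\,\mathcal E(\mathbf k).$$

Let $O_{\mathbf k}$ be the orbit of $\mathbf k$. By (F2), the weights $2^{-|\mathbf k|-1}J^{-2|\mathbf k|}$ sum to at most $1$ over the orbits. Gibbs' inequality gives
$$\mathbf E[-\log_J\mathbf P(O_{\mathbf k})]\le\mathbf E[1+3|\mathbf k|]\le5\,\mathbf E|\mathbf k| .$$
Hence
$$\mathbf E\big[1+|\mathbf k|-\log_J\mathbf P(O_{\mathbf k})\big]\le8\,\mathbf E|\mathbf k|\le4\,\mathbf E\,\mathcal E(\mathbf k).$$
We can thus fix a $\mathbf k$ of positive probability with $1+|\mathbf k|-\log_J\mathbf P(O_{\mathbf k})\le4\mathcal E$. This proves (i). With $I_0=I(\operatorname{supp}\mathbf k)$, fact (F1) also gives
$$m(\mathbf k)\ge2^{-\#I_0/2}J^{-2\mathcal E}.\tag{4.7}$$

For (ii), work under the uniform distribution and condition on the signs on $I$. List the nodes of $\mathbf k$, with multiplicity, as $w_1,\dots,w_{|\mathbf k|}$. At step $i$, reveal the signs at the strict ancestors of $w_i$ that are still unknown, and let $l_i$ be their number. Given the past, $\gamma w_i$ is uniform among the descendants at distance $l_i$ of a known node $u$. By Lemma 1, the conditional mean of $a_{\gamma w_i}$ is
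$$2^{-l_i/2}x_{|w_i|}(\mathbb T_u)\le2J\,2^{-l_i/2}.$$
The numbers $l_i$ are deterministic, and $\sum_il_i\ge\#I_0-\#I$. By (4.7) and (i), each sign vector on $I$ therefore has $\mu$-probability at most
$$2^{-\#I}\,(2J)^{|\mathbf k|}\,2^{-(\#I_0-\#I)/2}\big/m(\mathbf k)\le J^{10\mathcal E}\,2^{-\#I/2}.\qquad∎$$

#### 4.3.3. Decomposition into cells

Fix $\mathbf k$, $\mu$ and $\mathcal E$ as in Lemma 2, and note that $\mathcal E\ge1/4$. Let $T$ be the smallest set, closed under taking ancestors, that contains the root, the support of $\mathbf k$, and every $v$ such that
$$\sum_{w\in\mathbb T_v}\min(\bar a_w,\bar a_w^2)\ge1.$$
The tree $T$ has at most $1+|\mathbf k|+\mathcal E\le5\mathcal E$ leaves. So $\#T\le5\mathcal EJ$.

For $v\in T$, let $D_v$ be the cell formed by $v$ and the subtrees of its children that are not in $T$. These cells partition $\mathbb T$. The automorphisms fixing $T$ pointwise act transitively on each $D_v^j$, and $\mu$ is invariant under right composition with them. Hence $\bar a$ is constant on each $D_v^j$.

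Let $b_w=\min(\bar a_w,1)$. Define $\omega_v\in\mathbb R_+^J$ by $\omega_{v,j}=(\#D_v^j)^{1/2}b_w$ for $w\in D_v^j$, and by $\omega_{v,j}=0$ if $D_v^j$ is empty. Since $b_w^2\le\min(\bar a_w,\bar a_w^2)$, the definition of $T$ gives
$$|\omega_v|^2\le3,\qquad\sum_{v\in T}|\omega_v|^2\le\mathcal E .$$
Set
$$y_v(\gamma)=\langle\omega_v,x(\gamma D_v)\rangle=\sum_{w\in D_v}b_w\,a_{\gamma w}.$$
Then $\mathbb E_\mu\sum_{v\in T}y_v=\mathcal E$. By Lemma 1, $\sum_vy_v\le6J\,\#T\le30J^2\mathcal E$. It follows that
$$\mu\Big(\sum_vy_v\ge\mathcal E/2\Big)\ge\frac1{60J^2}\ge2J^{-3}.$$

Let $\eta=1/(C_0\ln J)$, where the absolute constant $C_0\ge400$ is chosen in Section 4.3.5. At least one of the events
$$\mathcal A_1=\Big\{\sum_vy_v\mathbf 1_{y_v>\eta}\ge\mathcal E/4\Big\},\qquad\mathcal A_2=\Big\{\sum_v\min(y_v,\eta)\ge\mathcal E/4\Big\}$$
has $\mu$-probability at least $J^{-3}$. We take
$$L=\lambda\min(s,\sqrt J)^{1/2},\qquad\lambda=336\,(\ln J)/\eta .$$

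#### 4.3.4. The case $\mu(\mathcal A_1)\ge J^{-3}$

Put $p=\mathcal E/\eta\ge400\,\mathcal E$. For $\gamma\in\mathcal A_1$, choose a minimal set $B\subset T$ such that $y_v>\eta$ on $B$ and $\sum_{v\in B}y_v\ge\mathcal E/4$. Then $1\le\#B\le p$.

The number of subsets of $T$ of size at most $p$ is at most $J^p(1+1/J)^{\#T}\le J^pe^{5\mathcal E}$. So one set $B$ is chosen on an event $\mathcal A$ with $\mu(\mathcal A)\ge J^{-3-p}e^{-5\mathcal E}$.

At most $2^{\#B}$ sign vectors on $I(B)$ give the same image $\gamma B$. Indeed, given the image and proceeding from the root, a sign is forced except at a branching node of the tree spanned by $B$. By Lemma 2(ii), the number of distinct images $\gamma B$ with $\gamma\in\mathcal A$ is at least
$$2^{-p}J^{-3-p}e^{-5\mathcal E}J^{-10\mathcal E}\,2^{\#I(B)/2}\ge J^{-2p}\,2^{\#I(B)/2}.$$
For each image, choose one corresponding $\gamma\in\mathcal A$. This produces distinct families $\{\gamma D_v:v\in B\}$ in the definition of $Q_1$, each with weight $2^{-\#I(B)/2}$.

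For any cell $D$, the vector $x(D)$ is nonnegative and has at most $s$ nonzero entries. Moreover $|x(D)|^2\le\sqrt J\,x_J(D)\max_{j<J}x_j(D)$. Therefore
$$|x(D)|\le\min(s,\sqrt J)^{1/2}\max_{0\le j\le J}x_j(D).$$
This is the only place where the factor $\min(s,\sqrt J)^{1/2}$ is needed.

Since $|\omega_v|\le\sqrt3$, we obtain $L\max_jx_j(\gamma D_v)/8\ge\lambda y_v/14\ge1$ for $v\in B$. Hence
$$F_{\gamma D_v}(La)\ge J^{-4}e^{\lambda y_v/14}.$$
Multiplying over $v\in B$ and summing over the chosen families gives
$$Q_1(La)\ge J^{-6p}e^{\lambda\mathcal E/56}=1 .$$

#### 4.3.5. The case $\mu(\mathcal A_2)\ge J^{-3}$

We first find a node from which many paths carry signal along the same weights. We then show that these paths fill enough disjoint subtrees to compensate for the average over the templates.

*Step 1: fixing the contribution of each chain.* At most $10\mathcal E$ nodes of $T$ have zero or two children in $T$. The other nodes form at most $10\mathcal E$ maximal descending chains. For a chain $\Gamma$, put
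$$S_\Gamma(\gamma)=\sum_{v\in\Gamma}\min(y_v,\eta)\,\mathbf 1_{y_v\ge J^{-2}}.$$
Call $\Gamma$ *active* if $S_\Gamma\ge\big(1+\sum_{v\in\Gamma}|\omega_v|^2\big)/200$.

In the sum defining $\mathcal A_2$, the nodes outside the chains and the nodes with $y_v<J^{-2}$ contribute at most $10\mathcal E\eta+5\mathcal E/J\le\mathcal E/16$. The inactive chains contribute at most $11\mathcal E/200\le\mathcal E/16$. On $\mathcal A_2$, the active chains thus satisfy $\sum S_\Gamma\ge\mathcal E/8$.

For each chain, record whether it is active. If it is, also record the deepest node $v_\Gamma\in\Gamma$ with $y_v\ge J^{-2}$, and the largest $E_\Gamma\in2^{\mathbb Z}$ with $E_\Gamma\le S_\Gamma$. There are at most $J^2$ possibilities per chain. So the record is constant on an event $\mathcal A\subset\mathcal A_2$ with
$$\mu(\mathcal A)\ge J^{-3-20\mathcal E}\ge J^{-32\mathcal E}.$$
From now on, $\Gamma$ ranges over the active chains of this record. We have
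$$\sum_\Gamma E_\Gamma\ge\frac{\mathcal E}{16},\qquad E_\Gamma\ge\frac1{400}\Big(1+\sum_{v\in\Gamma}|\omega_v|^2\Big).\tag{4.8}$$

*Step 2: one node with many good paths.* Order the chains by increasing level of $v_\Gamma$. Let $R_\Gamma$ consist of $v_\Gamma$ and those of its ancestors that belong to no earlier $R_{\Gamma'}$. The sets $R_\Gamma$ are descending paths. They partition a set $I$ that is closed under taking ancestors.

The path $R_\Gamma$ contains the whole part of $\Gamma$ down to $v_\Gamma$. Indeed, the nodes of $\Gamma$ have only one child in $T$. So any other $v_{\Gamma'}$ that descends from one of them lies below all of $\Gamma$, and comes later in the order.

Write $R_\Gamma=(w_0,\dots,w_{K-1})$, with $K=K_\Gamma$, and let $w_K$ be the child of $v_\Gamma$ in $T$. Put $\omega_i=\omega_{w_i}$ if $w_i\in\Gamma$, and $\omega_i=0$ otherwise. For any descending path $(v_0,\dots,v_K)$ with $|v_0|=|w_0|$, define $y_0,\dots,y_{K-1}$ from these weights as in (3.1). Call the path *good* if
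$$\sum_{i<K}\min(y_i,\eta)\ge E_\Gamma\qquad\text{and}\qquad y_{K-1}\ge J^{-2}.$$
Let $M_\Gamma$ be the largest number of good paths with a common first node.

For $\gamma\in\mathcal A$, the path $(\gamma w_0,\dots,\gamma w_K)$ is good, and it determines the signs on $R_\Gamma$. Its first node is determined by the signs on the earlier sets $R_{\Gamma'}$. Hence $\mathcal A$ induces at most $\prod_\Gamma M_\Gamma$ sign vectors on $I$. By Lemma 2(ii) and (4.8),
$$\prod_\Gamma M_\Gamma\ge J^{-42\mathcal E}\,2^{\#I/2}\ge\prod_\Gamma2^{K_\Gamma/2}J^{-700E_\Gamma}.$$
So for one chain, whose index we now drop, some node $u$ is the first node of $M$ good paths, where
$$M\ge2^{K/2}J^{-700E},\qquad1+\sum_i|\omega_i|^2\le400E .\tag{4.9}$$

*Step 3: the good paths fill many subtrees.* Let $\ell=\lceil C_1E\ln J\rceil$. Since $E\ge1/400$, we can choose the absolute constant $C_1$ so that $2^{\ell/2}\ge J^{700E+8}$. If $C_0$ is large enough compared with $C_1$, then
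$$(\ell+1)\eta\le E/2 .\tag{4.10}$$
A good path exists, so $E\le K\eta$. Thus $\ell+1\le K/2$.

For a descendant $v$ of $u$ at distance $\ell$, let $M_v$ be the number of good paths through $v$. Let $w$ range over the descendants of $v$ at distance $K-1-\ell$. Coordinatewise,
$$\sum_wx(\mathbb T_w)\le2^{(K-1-\ell)/2}\,x(\mathbb T_v).$$
We sum $y_{K-1}$ over all paths through $v$ and use Lemma 1. This gives
$$M_vJ^{-2}\le2\sqrt2\sum_w\langle\omega_{K-1},x(\mathbb T_w)\rangle\le7J\,2^{(K-\ell)/2}.$$

Call $v$ *heavy* if $M_v\ge2^{-\ell-1}M$. At least $M/2$ good paths go through heavy nodes. So the number of heavy nodes is at least
$$\frac{M}{14J^3\,2^{(K-\ell)/2}}\ge2^{\ell/2}J^{-700E-4}\ge J^4 .$$

*Step 4: evaluation of the second series.* Round every entry of $\omega_\ell,\dots,\omega_{K-1}$ up to a positive multiple of $1/J$. Together with $u$, $\ell$ and $K$, this defines a template. Rounding can only increase the $y_i$. The rounded weights have total squared norm at most $2\sum_i|\omega_i|^2+2\le800E$. By (4.6), $\|H_v\|\le e^{1600E}$.

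Since $L\eta\ge2$, we have $1+Ly\ge\exp(\min(y,\eta)/\eta)$ for all $y\ge0$. By (4.10), every good path satisfies $\sum_{i=\ell}^{K-2}\min(y_i,\eta)\ge E/2$. For a heavy node $v$, (4.9) therefore gives
$$H_v(La)\ge2^{-(K-\ell)/2}M_v\,J^{-2}e^{E/(2\eta)}\ge2^{-\ell/2-1}J^{-700E-2}J^{C_0E/2}.$$
Recall that $E\ge1/400$ and $\ell\le C_1E\ln J+1$, where $C_1$ does not depend on $C_0$. We can thus choose the absolute constant $C_0$ so that
$$H_v(La)\ge2^\ell\,\|H_v\|\qquad\text{for every heavy }v.$$
For this template, (3.2) is at least $2^{J^4}-1$ at $La$. The other templates contribute nonnegative terms, so
$$Q_2(La)\ge2^{-J^3}\big(2^{J^4}-1\big)\ge1 .$$
This completes the proof of Proposition 3. ∎

### 4.4. Proof of Theorem 1

By Proposition 3, the series (3.3) has norm at most $(\sqrt2+2)/4\le1$. So Proposition 1 applies, and the test has level $\alpha$.

With $t=4\theta_*^{-2}$ we have $U(\sqrt t\theta)\ge1$. This handles the first term in (3.4).

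Now let $\Lambda$ attain the infimum in the second term up to a factor $2$, and write $\tau=\tau_\Lambda(h)$. Taking the constant in (3.4) large enough, we have $\tau\le n$. By (4.4), the vector
$$a_v=2\tau\,\theta_v^2\,\mathbf 1_{|v|\in\Lambda},\qquad v\in\mathbb T,$$
satisfies $\mathcal Z(a)\ge2$. Let $L$ be given by Proposition 3, with $s=\min(\#\Lambda,J)$. The series $Q_1+Q_2$ has nonnegative coefficients and no constant term. Hence
$$U\big(\sqrt{8L\tau}\,\theta\big)\ge\tfrac14(Q_1+Q_2)(4La)\ge(Q_1+Q_2)(La)\ge1 .$$
For $n\ge16$, we have $J\le C\ln n$ and $\ln J\le C\ln\ln n$. Proposition 1 now shows that (3.4) is sufficient. Taking $\Lambda=\mathbb N$ and using Proposition 2 gives (1.1). ∎

### 4.5. Proof of Theorem 2

Let $p=\lfloor(\ln n)/s\rfloor\ge(\ln n)/(2s)$. Split the levels $0,\dots,sp-1$ into $s$ groups of size $p$. Form $\Lambda$ by choosing one level uniformly and independently in each group. For a constant $c_1\in(0,1]$, put
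$$\kappa^2=c_1\ln\Big(1+\frac{\ln n}{s^2}\Big),\qquad h=\sum_{j\in\Lambda}\Big(\frac{\kappa\,2^{-j/2}}n\Big)^{1/2}\sum_{|v|=j}\zeta_v\varphi_v,$$
where the $\zeta_v$ are i.i.d. Rademacher variables. All the levels used satisfy $2^j\le n$. So $|h|\le C\sqrt\kappa\,n^{-1/4}\le1$ for large $n$.

Every realization satisfies $Z_{\mathbb N}(h,t)\ge1+s\kappa^2t^2/(2n^2)$. By Proposition 2,
$$n^*(h)\le C(\alpha,\beta)\,\frac n{\kappa\sqrt s}.$$

Let $h'$ be an independent copy, with set of levels $\Lambda'$. Using $\cosh y\le e^{y^2/2}$ and $(1+x)^{c_1/2}-1\le c_1x/2$, we get
$$\mathbb E\,e^{n\langle h,h'\rangle}=\mathbb E\prod_{j\in\Lambda\cap\Lambda'}\cosh(\kappa2^{-j/2})^{2^j}\le\Big(1+\frac{e^{\kappa^2/2}-1}p\Big)^s\le\exp\Big(\frac{c_1\ln n}{2sp}\Big)\le e^{c_1}.$$
Choose $c_1<\ln z_0$. Then (4.5) fails. So every level $\alpha$ test has second kind error larger than $\beta$ at some pair $((1+h)/2,(1-h)/2)$ in the support of the prior. ∎

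### 4.6. Proof of Corollary 1

Let $\rho>\rho^*_{n/L_n}(\mathcal F,\mathsf d)$, and let $h\in\mathcal F$ satisfy $\mathsf d(h)>\rho$. By symmetry, all of $\mathcal O(h)$ lies in $\mathcal F\cap\{\mathsf d>\rho\}$. Hence $n^*(h)\le n/L_n$, and Theorem 1 applies. This proves the first claim.

For the second, let $\rho>\rho_n^*(\mathcal F,\mathsf d)$ and $b\ge1$. Let $h\in\mathcal F$ satisfy $\mathsf d(h)>b\rho$. The same argument, applied to $h/b\in\mathcal F$, gives $n^*(h/b)\le n$. Since $\tau(h)=\tau(h/b)/b^2$, Proposition 2 gives $n^*(h)\le C(\alpha,\beta)\,n/b^2$. Taking $b=C(\alpha,\beta)(\ln n)^{1/8}\ln\ln n$ makes (1.1) hold. ∎
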